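# The Bandwidth Cost of a Capacity-Independent Frame Order for Scalable Video

Claude

*Autonomous unpublished manuscript*

**Abstract**—Worst-case bounds are derived on the extra bandwidth needed when the frames of a pre-recorded video are ordered once for all constant link capacities, instead of being scheduled optimally for each. Let $R$ be the ratio of the last display deadline to the first. If the order is sent unchanged, matching the optimal playback quality takes, in the worst case, between $e\ln R$ and $e\ln R+4.31$ times the capacity. The lower bound holds for equal frame sizes and any periodic prediction pattern. A factor below $\ln R$ guarantees no positive fraction of the optimal quality, while $(1+\epsilon)\ln R+O_\epsilon(1)$ guarantees a fraction $\Omega(\epsilon^2)$. If the sender may skip late frames but must send timely ones, the factor depends on the prediction structure. It is at most 39 for the hierarchical dyadic structure and for the SIO class of Mehdian and Liang, $(e+o(1))\ln R/\ln\ln R$ for their quasi-SIO class, and $e\ln R+O(1)$ in general. The last two lower bounds use one long group of pictures.

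## I. Introduction

Scalable coding allows one stored video to serve links of many speeds [2]. The codec leaves open which frames should be sent over a slow link, and in what order. These choices interact, because a frame is useful only when the frames from which it is predicted have also arrived.

Mehdian and Liang [1] study the choices for a link of known, constant capacity. They introduce two classes of prediction structures, Sequential and Isomorphically Ordered (SIO) and quasi-SIO. For each class they propose a *universal sequence* of the frames, from which a dynamic program extracts a schedule. The sequence does not depend on the capacity, but the extraction must be repeated for every capacity.

This paper asks how much further universality can be taken. One could drop the extraction and store a single file that every client downloads from the beginning. One could also replace it by a local test that skips late frames, as the earliest-deadline-first (EDF) baselines in [1] do. We measure either simplification by its *overhead*, the factor by which the capacity must be multiplied to recover the optimal quality. The order may be tailored to the video in any way. Only its dependence on the capacity is forbidden.

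There are three contributions, stated in terms of the ratio $R$ of the last display deadline to the first. *First*, the worst-case overhead of a fixed sequence is $e\ln R$, up to an additive constant. With $k$ stored sequences it is $(e/k)\ln R$, up to the same constant. *Second*, giving up exact optimality saves only a constant factor: the threshold for retaining a positive fraction of the quality is asymptotically $\ln R$. *Third*, when late frames are skipped, the classes of [1] separate as shown in Table I.

**Table I. Worst-case overhead of one capacity-independent order**

| Prediction structure | Sent unchanged | Late frames skipped |
|---|---|---|
| SIO, or hierarchical dyadic | $e\ln R+O(1)$ | at most $39$ |
| Quasi-SIO | $e\ln R+O(1)$ | $(e+o(1))\ln R/\ln\ln R$ |
| Sequential, or unrestricted | $e\ln R+O(1)$ | $e\ln R+O(1)$ |

All lower bounds are unconditional and use videos with a constant frame rate. The sharp constants are approached with widely varying frame qualities and a frame period that is short relative to the initial delay. We also prove a lower bound of $(e/2)\ln R$ for a fixed sequence when all qualities are equal.

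Section II reviews earlier work, and Section III defines the problem. Section IV collects the tools. Sections V and VI treat fixed sequences and skipping senders, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Sequencing with an Unknown Resource

When all deadlines coincide, our problem is a knapsack problem of unknown capacity. Disser et al. [3] show that a fixed order attains half of the optimal value if items that do not fit are skipped, and that this is best possible. Without skipping, no constant fraction can be guaranteed [4]. With resource augmentation [5], the doubling strategy of online bidding gives overhead 4, as in the size-competitive algorithms of Chrobak et al. [6]. These results involve one deadline and no dependencies.

Epstein et al. [7] construct universal job sequences for a machine of unknown speed, with tight ratios 4 (deterministic) and $e$ (randomized). Their jobs share one cost function up to a weight, which excludes individual deadlines. In contract scheduling, serving $n$ problems on one processor costs a factor of about $en$ [8]. The lower bounds there require a completed contract for every problem. They do not transfer directly to an additive reward, where one frame can compensate for another.

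Several of our techniques are borrowed. Geometric grids of capacities come from [6], [8]. The harmonic profile behind our constant $e$ also occurs in the randomized bidding lower bound of [6]. Building a list from its end follows Lawler [9], and the grouping step in Appendix D follows Shmoys and Tardos [10].

### B. Transmission of Stored Video

Rate-distortion optimized streaming [11], the scheme of [1], and later rate adaptation for layered video [12] all choose data using a known or estimated channel. Harmonic broadcasting [13] has a bandwidth cost logarithmic in the ratio of duration to delay. It concerns lossless delivery to viewers with unknown arrival times, and involves no frame selection. We know of no earlier bound on the overhead of a capacity-independent order for frames with individual deadlines.

## III. Prediction Structures and Problem Statement

### A. Prediction Structures

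We use the model of [1] in continuous time. Frame $l$ has a size $S_l>0$, a display deadline $d_l>0$, and a quality increment $q_l\ge0$. Deadlines are distinct. Dependencies form a directed acyclic graph, and two distinct frames are *irrelevant* if neither is an ancestor of the other.

For a set $X$ of frames, $S(X)$ and $q(X)$ are its total size and quality, and $\mathrm{cl}(X)$ is $X$ together with all its ancestors. The *range* of $l$ is $[d_l^-,d_l^+]$, where the endpoints are the earliest and latest deadlines among $l$ and its descendants.

An I-frame has no ancestors. A group of pictures (GOP) runs from an I-frame up to, but not including, the next one. In the structures below, every ancestor of a frame lies in its GOP or is the next I-frame.

- A video is *sequential* if its ancestor relation is that of a forest, with one tree per GOP, rooted at the I-frame.
- It is *SIO* if, in addition, the children of each tree node have disjoint ranges. Irrelevant frames then have disjoint ranges [1, Lemma 1].
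- It is *quasi-SIO* if it becomes SIO once all dependencies on the next I-frame are deleted.
- It has a *periodic pattern* if all complete GOPs have the same length and dependencies.

The hierarchical dyadic structure $GnBm$ is periodic and quasi-SIO [1]. In it, each frame and its descendants occupy consecutive display positions.

### B. Overhead of a Capacity-Independent Order

A sequence $\sigma$ of distinct frames is sent back to back from time 0 at capacity $C$. Frame $l$ is *successful* if all of $\mathrm{cl}\{l\}$ arrives by $d_l$. As in [1], a late frame can still help its descendants. The reward $z(\sigma,C)$ is the total quality of the successful frames, and $z^*(C)=\max_\sigma z(\sigma,C)$.

The *span* of a video is its last deadline divided by its first. Throughout, the span is at most $R>1$, and $\Lambda=\ln R$. In upper bounds we rescale time so that all deadlines lie in $[1,R]$.

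**Fixed sequences.** A sequence $\sigma$ has *overhead* $\alpha$ if
$$z(\sigma,\alpha C)\ge z^*(C)\qquad\text{for all }C>0. \tag{1}$$
A family of $k$ sequences has overhead $\alpha$ if, for each $C$, some member satisfies the inequality. Since $z^*$ is nondecreasing, overhead $\alpha$ implies every larger overhead.

**Lists with skipping.** A skipping sender goes through a fixed list. It either sends the next frame in full or skips it permanently, and skipping takes no time. Its rule is *admissible* if it sends $l$ whenever $l$ would arrive by $d_l$ and no ancestor of $l$ has been skipped. In all other cases it may decide freely, with full knowledge of the video and the capacity. Overhead is again defined by (1), using the reward obtained under the rule.

Our lower bounds for skipping cover every admissible rule. The upper bounds use one such rule, the *expiry rule*, which skips $l$ exactly when $l$ would arrive after $d_l^+$.

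## IV. Properties of Optimal Schedules

Call $X$ *deliverable at $C$* if
$$S\big(\mathrm{cl}\{l\in X:d_l\le t\}\big)\le Ct\qquad\text{for all }t>0.$$
This property is preserved by taking subsets and by increasing $C$.

**Lemma 1.** $z^*(C)$ is the largest quality of a set deliverable at $C$.

Fix a base $r>1$ and an integer $u_{\max}$ such that the whole video is deliverable at $r^{u_{\max}}$. For each integer $u\le u_{\max}$, let $X_u$ be a best set deliverable at $r^u$, taken empty if $z^*(r^u)=0$. Only finitely many $X_u$ are nonempty. For every $C$,
$$\text{some }u\le u_{\max}\text{ satisfies }r^{u-1}<C\text{ and }q(X_u)\ge z^*(C). \tag{2}$$

A *demand* is an ancestor-closed set of frames with a positive *mark*. The *load at $p$* of a finite family of demands is the size of the union of those with mark at most $p$.

**Lemma 2.** Suppose that the load at $p$ is at most $\alpha p$ for all $p$. Then there is one sequence which, at every capacity $\alpha C$, delivers each demand with mark $p$ by time $p/C$.

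Most of our lower bounds share one construction. Fix a rational $\theta>1$, and put
$$\delta=\ln\theta,\qquad \kappa=\frac{\theta^2}{e\delta}.$$
A *ladder* is a video with designated frames $x_0,\dots,x_M$, where $x_j$ has deadline $\theta^j$ and all other frames have quality zero.

All deadlines in our ladders are rational, so frames of quality zero can be inserted to make the frame rate constant. If the $x_j$ are the only prescribed frames, a further division of the frame period makes them I-frames of any given periodic pattern.

**Lemma 3.** Consider a ladder in which $x_j$ has quality $2^j$.

1. If $S(\mathrm{cl}\{x_j,\dots,x_{j+n}\})\le(n+2)s$ for $0\le n\le M-j$, then $\{x_j,\dots,x_M\}$ is deliverable at $\kappa s\theta^{-j}$.
2. If $\{x_j,\dots,x_M\}$ is deliverable at $C$, then every transmission with reward at least $z^*(C)$ makes all these frames successful.

*Proof:* Lemmas 1–3 are proved in Appendix A.

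## V. Overhead of Fixed Sequences

### A. Matching the Optimal Quality

**Theorem 1.** Let $R>1$ and $k\ge1$.

1. Every video of span at most $R$, with any acyclic dependencies, has $k$ sequences with overhead $\frac ek\ln R+\frac{e^2}{e-1}$.
2. For every periodic pattern and every $\alpha<\frac ek\ln R$, some video with that pattern, span at most $R$, constant frame rate, and equal frame sizes has no $k$ sequences with overhead $\alpha$.

*Proof:* Given in Appendix B.

Since $e^2/(e-1)<4.31$, the worst case is determined within 4.31 for all $R$ and $k$. In particular, $\Theta(\log R)$ stored sequences are necessary and sufficient for overhead 5.

In the example, slow links need frames with late deadlines and fast links also need frames with early ones. Each of these frames must be stored near the start of the file, where there is too little room. The example uses exponentially varying qualities, but the logarithmic growth does not depend on them.

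**Theorem 2.** For every periodic pattern and every $\alpha<\frac e2\ln R$, some video with that pattern, span $R$, constant frame rate, and all qualities equal to 1 has no sequence with overhead $\alpha$.

*Proof:* Given in Appendix C.

### B. Retaining a Fraction of the Optimal Quality

Weakening (1) to a constant fraction of $z^*(C)$ changes the sharp coefficient from $e$ to 1.

**Theorem 3.**

1. Let $\alpha<\ln R$ and $\rho>0$. For every periodic pattern, there is a video with that pattern, span at most $R$, constant frame rate, and equal frame sizes such that every sequence $\sigma$ has $z(\sigma,\alpha C)<\rho z^*(C)$ for some $C$.
2. For each $\epsilon\in(0,1]$ there is a constant $B_\epsilon$ with the following property. Every video of span at most $R$ has a sequence $\sigma$ such that, for $\alpha=(1+\epsilon)\ln R+B_\epsilon$,
$$z(\sigma,\alpha C)\ge\frac{\epsilon^2}{275}\,z^*(C)\qquad\text{for all }C>0.$$

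*Proof:* Given in Appendix D.

## VI. Overhead of Lists with Skipping

A skipping sender is delayed only by frames that have not yet expired. To exploit this, call $(u,l)$ a *request* if $l\in X_u$. For a set $\mathcal R$ of requests, let $F(\mathcal R)$ be the closure of their frames, and let
$$W_{\mathcal R}(t)=S\{x\in F(\mathcal R):d_x^+>t\}.$$
A request $(u,l)\in\mathcal R$ is *$\alpha$-safe in $\mathcal R$* if, for some $0\le t<d_l$,
$$t+\frac{W_{\mathcal R}(t)}{\alpha r^{u-1}}\le d_l. \tag{3}$$

**Lemma 4.** If every nonempty set of requests contains an $\alpha$-safe request, then some list has overhead $\alpha$ under the expiry rule.

*Proof:* Given in Appendix E.

### A. The SIO Class and the Dyadic Structure

**Theorem 4.** Every SIO video and every hierarchical dyadic video has a list with overhead 39 under the expiry rule, whatever its span.

*Proof:* Given in Appendix E.

Thus the lower bound of Theorem 1 disappears for these structures once expired frames can be skipped.

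### B. The Quasi-SIO and Sequential Classes

A quasi-SIO video differs from an SIO video only through references to the next I-frame. One such reference is enough to make the overhead unbounded. The I-frame must be listed early for fast links, and on slow links it does not expire in time to be skipped.

**Theorem 5.** For every $\epsilon>0$ and all sufficiently large $R$, the following hold.

1. Every quasi-SIO video of span at most $R$ has a list with overhead $(e+\epsilon)\ln R/\ln\ln R$ under the expiry rule.
2. Some quasi-SIO video of span at most $R$ has no list with overhead $(e-\epsilon)\ln R/\ln\ln R$ under any admissible rule. It has a constant frame rate and consists of one GOP and a closing I-frame.

*Proof:* Given in Appendix F.

If isomorphic ordering is dropped, skipping improves the worst case by at most an additive constant.

**Theorem 6.** Every video of span at most $R$ has a list with overhead $e\ln R+4.31$ under the expiry rule. For $R\ge4$, some sequential video of span at most $R$, with one GOP and a constant frame rate, has no list with overhead $e\ln R-3$ under any admissible rule.

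*Proof:* Given in Appendix G.

## VII. Conclusion and Discussion

The universal sequence of [1] cannot be strengthened to a single file that is optimal at all capacities. In the worst case such a file costs a factor $e\ln R+O(1)$ in bandwidth, and even a constant fraction of the quality costs a factor $\ln R$. Skipping expired frames reduces the cost to a constant for SIO and dyadic videos. For quasi-SIO videos it saves only a factor of about $\ln\ln R$, and for general sequential videos only an additive constant.

These are worst-case statements, and they do not predict the overhead on typical traces. Two questions remain open. One is the best constant in Theorem 4. The other is the exact fraction of quality that a fixed sequence can guarantee when $\alpha$ lies between $\ln R$ and $e\ln R$.

## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* If $X$ is the set of successful frames, then $\mathrm{cl}\{l\in X:d_l\le t\}$ has arrived by time $t$, so $X$ is deliverable. Conversely, take the frames $l$ of a deliverable set in deadline order, and for each send the unsent part of $\mathrm{cl}\{l\}$. All of them succeed. ∎

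*Lemma 2.* Order the frames by the smallest mark of a demand containing them. A demand with mark $p$ then lies within the first $\alpha p$ bits. ∎

*Lemma 3.* Since $ye^{-\delta y}\le1/(e\delta)$ for all $y\ge0$, we have
$$n+2\le\kappa\theta^n\qquad(n\ge0). \tag{4}$$
This gives part 1. For part 2, $z^*(C)\ge2^j+\dots+2^M$. Losing any of these frames costs at least $2^j$, while $x_0,\dots,x_{j-1}$ together are worth only $2^j-1$. ∎

## Appendix B: Proof of Theorem 1

*Upper bound.* We first show that
$$\sum_{j\ge0}\min\{1,Re^{-jk}\}\le\frac\Lambda k+\frac{e}{e-1}. \tag{5}$$
Let $f$ be the fractional part of $\Lambda/k$. The sum exceeds $\Lambda/k$ by $1-f+e^{k(f-1)}/(1-e^{-k})$. This expression is convex in $f$ and equals $1/(1-e^{-k})$ at both $f=0$ and $f=1$, which proves (5).

Take $r=e$, and build one sequence for each residue of $u$ modulo $k$. For every $u$ with that residue and every $l\in X_u$, create the demand $\mathrm{cl}\{l\}$ with mark $e^{u-1}d_l$.

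Fix $p$. Index $u$ contributes to the load at $p$ only if $e^{u-1}\le p$, and only through frames with deadline at most $\min\{pe^{1-u},R\}$. By deliverability, its contribution is at most $\min\{ep,Re^u\}$. Summing downward from the largest contributing index and using (5), the load is at most
$$ep\sum_{j\ge0}\min\{1,Re^{-jk}\}\le\Big(\frac{e\Lambda}k+\frac{e^2}{e-1}\Big)p=:\alpha p.$$
Given $C$, choose $u$ by (2). By Lemma 2, the sequence for that residue, run at capacity $\alpha C$, delivers $\mathrm{cl}\{l\}$ by time $e^{u-1}d_l/C<d_l$ for every $l\in X_u$.

*Lower bound.* Take a ladder with $M=\lfloor\Lambda/\delta\rfloor$, in which all sizes are 1 and $x_j$ is an I-frame of quality $2^j$. Suppose that $k$ sequences have overhead $\alpha$.

Apply Lemma 3 with $s=1$. For each $j$, some sequence makes $x_j$ successful at capacity $\alpha\kappa\theta^{-j}$. So $x_j$ lies within the first $\alpha\kappa$ bits of that sequence. Hence
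$$k\alpha\kappa\ge M+1>\Lambda/\delta,$$
that is, $\alpha>e\Lambda/(k\theta^2)$. Taking $\theta$ close to 1 completes the proof. ∎

## Appendix C: Proof of Theorem 2

Let the GOP length be $n$, so that each ancestor of a frame is within $n$ positions of it. Take frames $l=0,\dots,N-1$ with
$$d_l=1+l\tau,\qquad S_l=\tau/d_l,\qquad q_l=1,$$
where $n$ divides $N-1$ and $\tau=(R-1)/(N-1)$. The total size $\Sigma$ is at least $\Lambda$. Put $\eta=(2n+1)\tau$.

For $j\le l$,
$$S(\mathrm{cl}\{j,\dots,l\})\le\eta+\ln(d_l/d_j)\le e^{\eta-1}d_l/d_j.$$
Thus $\{j,\dots,N-1\}$ is deliverable at $C_j=e^{\eta-1}/d_j$, and $z^*(C_j)\ge N-j$.

Suppose that $\sigma$ has overhead $\alpha$. The case $j=0$ shows that it contains every frame. Let $P_l$ be the number of bits of $\sigma$ up to and including $l$. Frame $l$ can succeed at capacity $C$ only if $P_l/d_l\le C$. Therefore the $(j+1)$-th largest of the ratios $P_l/d_l$ is at most $\alpha C_j$. Summing over $j$ and multiplying by $\tau$ gives
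$$\sum_l S_lP_l\le\alpha e^{\eta-1}\Sigma.$$
In any order, the left side equals $\frac12(\Sigma^2+\sum_lS_l^2)$. Hence $\alpha\ge e^{1-\eta}\Lambda/2$, and $\eta\to0$ as $N\to\infty$. ∎

## Appendix D: Proof of Theorem 3

### A. Lower Bound

Use the ladder of Appendix B, but give $x_j$ quality $(1+1/\rho)^{-j}$. At $C_j=\theta^{-j}$, the frame $x_j$ is deliverable. All later frames together are worth less than $\rho$ times $x_j$.

Suppose that $z(\sigma,\alpha C_j)\ge\rho z^*(C_j)$ for every $j$. Then for each $j$, some $x_i$ with $i\le j$ succeeds at capacity $\alpha C_j$. If $x_i$ is the $n$-th designated frame of $\sigma$, this requires $n\le\alpha\theta^{i-j}$. So $n\le\alpha$, and this frame serves at most $1+\ln(\alpha/n)/\delta$ values of $j$. Consequently,
$$\Lambda<(M+1)\delta\le\sum_{1\le n\le\alpha}\Big(\delta+\ln\frac\alpha n\Big)\le\alpha\delta+\int_0^\alpha\ln\frac\alpha y\,dy=(1+\delta)\alpha.$$
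For $\alpha<\Lambda$ and small $\delta$, this is a contradiction.

### B. Upper Bound

Put $g=e^{\epsilon/8}$ and $K=\lceil24/\epsilon\rceil\le25/\epsilon$. For integers $i\ge0$, call $[g^i,g^{i+1})$ a *window*. For $i=0,\dots,\lfloor\Lambda\rfloor$, call $[e^i,e^{i+1})$ a *cell*. Define two nondecreasing functions.

- $v(C)$ is the largest quality of a set that is deliverable at $C$ and has all its deadlines in one window.
- $w(C)$ is the largest quality that a set deliverable at $C$ has outside its own $K$ most valuable cells.

A cell meets at most $10/\epsilon$ windows, so
$$z^*(C)\le w(C)+\frac{10K}{\epsilon}v(C). \tag{6}$$
We construct one family of demands that secures $v(C)$ and another that secures $w(C)/K$.

*First family.* For an integer $m\ge1$, let
$$L=\sum_{b=1}^m\ln\frac{m+1}b\ \ge\ \int_1^{m+1}\ln\frac{m+1}y\,dy=m-\ln(m+1).$$
Since $g^2\le1+\epsilon/3$, we can fix $m$, depending only on $\epsilon$, such that $g^2(m+1)/L\le1+\epsilon/2$.

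Start at a capacity $C_1$ at which the whole video is deliverable. While $v(C_n)>0$, perform the following step.

1. Choose $Y_n$ attaining $v(C_n)$, and let $a_n\in[1,R]$ be the left end of its window.
2. Let $s_n$ be the integer power of $g$ with $s_n/g<C_na_n\le s_n$. Then $S(\mathrm{cl}(Y_n))\le gs_n$.
3. If this is the $j$-th step with this value of $s_n$, let $b_n\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$.
4. Put $C_{n+1}=C_nb_n/(m+1)$, and create the demand $\mathrm{cl}(Y_n)$ with mark $C_{n+1}a_n$.

The process stops, because $C_n$ decreases geometrically and $v$ vanishes near zero. For every $C$ with $v(C)>0$, some $n$ has $C_{n+1}<C$ and $q(Y_n)\ge v(C)$. Delivery of that demand by time $C_{n+1}a_n/C<a_n$ secures $v(C)$.

To bound the load at $p$, put $x=gp$, and let $N_s$ count the steps with $s_n=s$. A mark of at most $p$ implies $b_ns_n\le(m+1)x$. For a given $s$, at most $(m+1)\min\{1,x/s\}$ values of $b$ qualify, and each occurs at most $\lceil N_s/m\rceil$ times. The load is therefore at most
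$$g(m+1)\sum_{s\le(m+1)x}\lceil N_s/m\rceil\min\{s,x\}=g(m+1)\int_0^x\Phi(y)\,dy,$$
where $\Phi(y)=\sum_{y\le s\le(m+1)x}\lceil N_s/m\rceil$.

Consider the steps with $y\le s_n\le(m+1)x$. Their intervals $(C_{n+1},C_n]$ are disjoint and lie between $y/(gR(m+1))$ and $(m+1)x$. Each complete round $b=1,\dots,m$ for one value of $s$ accounts for logarithmic length $L$. Hence
$$L\sum_{y\le s\le(m+1)x}\lfloor N_s/m\rfloor\le\Lambda+\ln\frac{g(m+1)^2x}{y}.$$
There are at most $1+\log_g((m+1)x/y)$ values of $s$ in this sum. It follows that, for $0<y\le x$,
$$\Phi(y)\le\Lambda/L+B\,(1+\ln(x/y)),$$
where $B$ depends only on $\epsilon$. Since $\int_0^x(1+\ln(x/y))\,dy=2x$, the load is at most
$$\big((1+\epsilon/2)\Lambda+2g^2(m+1)B\big)\,p. \tag{7}$$

*Second family.* Take $r=e$. For each of the finitely many $u\le u_{\max}$ with $w(e^u)>0$, choose $Z_u$ attaining $w(e^u)$. Sort the cells by decreasing quality of $Z_u$, and cut them into consecutive groups of $K$.

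Any cell of a group is worth at least as much as each cell of the next group. Thus any choice of one cell from every complete group retains quality at least $w(e^u)/K$.

Say that cell $i$ of $Z_u$ lies on *diagonal* $u+i$. A diagonal contains at most $\Lambda+1$ cells, over all $u$. Put $h=\lceil(\Lambda+1)/K\rceil$. Any $n$ complete groups contain $nK$ cells and so meet at least $n/h$ diagonals. By Hall's theorem, applied to $h$ copies of each diagonal, we can choose one cell from every complete group while using each diagonal at most $h$ times.

For each chosen cell $i$ of $Z_u$, demand the closure of its frames with mark $e^{u+i-1}$. This closure has size at most $e^{u+i+1}$, so the load at $p$ is at most
$$\frac{e^3}{e-1}\,hp\le12hp\le(\epsilon\Lambda/2+13)\,p. \tag{8}$$
If $C>e^{u-1}$, then $e^{u+i-1}/C<e^i$, which precedes every deadline in the cell. Choosing $u$ as in (2), this family secures $w(C)/K$.

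*Combination.* Apply Lemma 2 to the union of the two families. By (7) and (8), we may take $\alpha=(1+\epsilon)\Lambda+B_\epsilon$. By (6), the reward at capacity $\alpha C$ is at least
$$\max\{v(C),w(C)/K\}\ge\frac{z^*(C)}{K(1+10/\epsilon)}\ge\frac{\epsilon^2}{275}z^*(C).\qquad∎$$

## Appendix E: Proofs of Lemma 4 and Theorem 4

### A. Proof of Lemma 4

Order the requests from last to first, each time removing one that is safe among those remaining. Then go through them from first to last, and for each $(u,l)$ append the unlisted frames of $\mathrm{cl}\{l\}$ to the list.

Let $\mathcal R$ consist of $(u,l)$ and its predecessors, and let $t$ satisfy (3). The set $F(\mathcal R)$ is a prefix of the list and contains $\mathrm{cl}\{l\}$. Run the expiry rule at capacity $\alpha C$, where $C>r^{u-1}$.

Any frame whose transmission ends after $t$ has $d^+>t$. Each $x\in\mathrm{cl}\{l\}$ also has $d_x^+\ge d_l>t$. The link does not idle, so when $x$ is reached, it would arrive by $t+W_{\mathcal R}(t)/(\alpha C)\le d_l$. Hence $x$ is sent, and $l$ succeeds. This holds for every $l\in X_u$, and (2) finishes the proof. ∎

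### B. Proof of Theorem 4

Both structures have the following property:
$$\text{if }d_y\in[d_x^-,d_x^+],\text{ then }x\text{ and }y\text{ are not irrelevant.} \tag{9}$$
For SIO videos this follows from the disjointness of ranges. For dyadic videos it holds because a frame and its descendants are consecutive.

Take $r=4$ and a nonempty set $\mathcal R$ of requests. Delete every request whose frame is a proper ancestor of another requested frame. This leaves $F(\mathcal R)$, and hence $W_{\mathcal R}$, unchanged.

For each remaining index $u$, let $D(u)$ be the latest deadline requested with $u$. Let $F_u$ be the closure of the frames requested with $u$. By deliverability, $S(F_u)\le4^uD(u)$.

Call $u$ a *record* if $D(u)>D(v)$ for all remaining $v>u$. Let the records be $u_1>\dots>u_n$, and put
$$D_i=D(u_i),\qquad w_i=4^{u_i}D_i.$$
Then $D_1<\dots<D_n$. Let $(u_i,y_i)$ be the request whose frame has deadline $D_i$.

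Define *block $i$* as the union of the $F_u$ with $u_i\ge u>u_{i+1}$, where $u_{n+1}=-\infty$. These indices have $D(u)\le D_i$, so block $i$ has size at most $\frac43w_i$.

We claim that, for $i\ge2$, every $x\in F(\mathcal R)$ with $d_x^+>D_{i-1}$ lies in some block numbered $i-1$ or higher. Suppose that $x$ lies in a block $j<i-1$. Then
$$d_x^-\le D_j<D_{i-1}<d_x^+.$$
By (9), $x$ and $y_{i-1}$ are not irrelevant. If $x$ were a proper descendant of $y_{i-1}$, then $y_{i-1}$ would be a proper ancestor of a requested frame, and its request would have been deleted. So $x\in\mathrm{cl}\{y_{i-1}\}$, which lies in block $i-1$. This proves the claim.

Now choose $i$ maximizing $(3/2)^iw_i$. Put $t=0$ if $i=1$, and $t=D_{i-1}$ otherwise. In the second case, $w_{i-1}\le\frac32w_i$ and $u_{i-1}\ge u_i+1$. So $t\le\frac38D_i$ in both cases. By the claim,
$$W_{\mathcal R}(t)\le\frac43\,w_i\sum_{j\ge i-1}(3/2)^{i-j}=6w_i.$$
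Therefore
$$t+\frac{W_{\mathcal R}(t)}{39\cdot4^{u_i-1}}\le\Big(\frac38+\frac{24}{39}\Big)D_i<D_i.$$
The request $(u_i,y_i)$ is 39-safe, and Lemma 4 applies. ∎

## Appendix F: Proof of Theorem 5

Fix $\eta\in(0,\frac12)$. Asymptotic notation refers to $\Lambda\to\infty$.

### A. Upper Bound

Take $r=e$, and put
$$\beta=(1-\eta)\frac{\ln\Lambda}\Lambda,\qquad\alpha=\frac{e}{(1-\eta)\beta}=\frac{e\Lambda}{(1-\eta)^2\ln\Lambda}.$$
Let $\mathcal R$ be a nonempty set of requests. For each index $u$ that occurs in it, let $D(u)$ be the latest requested deadline and $F_u$ the closure of the requested frames. Put $w_u=e^uD(u)$ and $\mu=\max_uw_u$, so that $S(F_u)\le w_u\le\mu$.

Consider the frames whose range contains a given time $t$. At most two are I-frames, since the range of an I-frame lies strictly between the neighboring I-frames. The others have the same descendants as in the associated SIO video, so they form a chain. The members of this chain that belong to $F(\mathcal R)$ all lie in a single $F_u$.

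If $x\in F_u$ and $D(u)\le t<d_x^+$, then the range of $x$ contains $t$. Hence
$$W_{\mathcal R}(t)\le3\mu+\sum_{u:\,D(u)>t}w_u. \tag{10}$$

Call $u$ *large* if $w_u\ge\mu/\Lambda$. Using $e^u\le w_u\le Re^u$, we obtain three estimates.

- The number $n$ of large indices is at most $\Lambda+\ln\Lambda+1$, since they satisfy $\mu/(\Lambda R)\le e^u\le\mu$.
- The other indices satisfy $e^u<\mu/\Lambda$ and $w_u\le\min\{\mu/\Lambda,Re^u\}$. By (5), their values $w_u$ sum to at most $2\mu$ when $\Lambda\ge2$.
- If $u$ is large, $v>u$, and $D(v)>\eta D(u)$, then $\mu\ge w_v>\eta e^{v-u}\mu/\Lambda$. So there are at most $\ln(\Lambda/\eta)$ such indices $v$.

Put $H=5+\ln(\Lambda/\eta)$. For every large $u$, (10) now gives
$$W_{\mathcal R}(\eta D(u))\le A_u:=H\mu+\sum_{v\le u,\ v\text{ large}}w_v.$$
If $\beta A_u\le w_u$, then the latest request with index $u$ satisfies (3) with $t=\eta D(u)$.

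Suppose instead that $w_u<\beta A_u$ for every large $u$. Then $(1-\beta)A_u<A_u-w_u$. The right side is the value of $A$ at the preceding large index, or $H\mu$ if there is none. By induction, $A_u<H\mu(1-\beta)^{-n}$. At an index with $w_u=\mu$, this yields
$$1<\beta H(1-\beta)^{-n}\le\Lambda^{-1+o(1)}\Lambda^{1-\eta+o(1)},$$
which is false for large $\Lambda$. So a safe request always exists. Lemma 4, with $\eta$ small, proves part 1.

### B. Lower Bound

Fix $\theta$, and let $M$ be the largest integer with $3\theta^{M+1}\le R$. Put
$$\gamma=\frac{\delta\ln\Lambda}\Lambda,\qquad\alpha=\frac{1-\eta}{\gamma\kappa}=\frac{(1-\eta)e\Lambda}{\theta^2\ln\Lambda}.$$
Since $M\delta=\Lambda-O(1)$, we have $(1+\gamma)^M=(1+o(1))\Lambda$. Thus, for large $\Lambda$,
$$\alpha\le\eta(1+\gamma)^M. \tag{11}$$

Construct the following ladder.

- The opening I-frame $I_0$ has deadline $1/\theta$ and size $\gamma$.
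- The closing I-frame $I_1$ has deadline $3\theta^M$ and size 1.
- Frame $x_j$ has quality $2^j$ and size $s_j=\gamma(1+\gamma)^{M-j}$.
- Frame $x_0$ is a B-frame with parents $I_0$ and $I_1$. Every other frame between the I-frames, including the padding, is a P-frame with parent $I_0$.

Deleting the edge from $I_1$ to $x_0$ leaves a star and an isolated I-frame, so the video is quasi-SIO. The total size of $I_1,x_j,\dots,x_M$ is
$$T_j=(1+\gamma)^{M-j+1}.$$
For $j\ge1$, Lemma 3 shows that $\{x_j,\dots,x_M\}$ is deliverable at $C_j=\kappa s_j\theta^{-j}$. By (4), $\{x_0,\dots,x_M\}$ is deliverable at $C_0=\kappa s_0+1$.

Suppose that a list has overhead $\alpha$ under an admissible rule. At capacity $\alpha C_0$, all the $x_j$ must succeed, so the list contains $I_1,x_0,\dots,x_M$. Consider the last of these frames in the list.

*Case 1: it is $x_0$ or $I_1$.* At capacity $\alpha C_0$, all these frames are sent, and the last must arrive by time 1. However, (11) gives
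$$\alpha C_0=(1-\eta)(1+\gamma)^M+\alpha\le(1+\gamma)^M<T_0,$$
a contradiction.

*Case 2: it is $x_j$ with $j\ge1$.* At capacity $\alpha C_j$, the frames $x_j,\dots,x_M$ must all succeed. The number of bits available by time $\theta^j$ is
$$\alpha C_j\theta^j=(1-\eta)(1+\gamma)^{M-j},$$
which is at least $\frac12$ and less than $T_j$.

The sender reaches $I_1$ before $x_j$, hence by time $\theta^j$. Sending $I_1$ takes at most $2\theta^j$, so it would meet its deadline $3\theta^M$. It has no ancestors, so admissibility forces its transmission. At least $T_j$ bits must then arrive by time $\theta^j$, a contradiction.

Taking $\eta$ small and $\theta$ close to 1 proves part 2. ∎

## Appendix G: Proof of Theorem 6

For the upper bound, use the sequence of Theorem 1 with $k=1$. Skipping never delays a later frame. If $l$ succeeds without skipping, each $x\in\mathrm{cl}\{l\}$ would still arrive by $d_l\le d_x^+$. So $x$ is not skipped, and $l$ still succeeds.

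For the lower bound, let $M$ be the largest integer with $3\theta^{M+1}\le R$, and construct the following ladder.

- The I-frame $I_0$ has deadline $1/\theta$ and size $1/(M+2)$.
- P-frames $y_0,\dots,y_M$ have size 1, parent $I_0$, and distinct rational deadlines in $[2\theta^M,3\theta^M]$.
- Frame $x_j$ is a B-frame with parents $I_0$ and $y_j$, size $1/(M+2)$, and quality $2^j$.
- All padding frames have $I_0$ as their only parent.

This video is sequential. Lemma 3 applies with $s=1$ and $C_j=\kappa\theta^{-j}$.

Suppose that a list has overhead $\alpha$ under an admissible rule. The case $j=0$ shows that it contains every $y_i$. Let $y_j$ be the last of them, and run the list at capacity $\alpha C_j$.

Frame $x_j$ must succeed. Thus $I_0$ is not skipped and $y_j$ arrives by time $\theta^j$. In particular, a frame of size 1 takes at most $\theta^j$ to send. Every other $y_i$ is reached before $y_j$, so it would arrive by $2\theta^j\le2\theta^M$ and must be sent. Hence $M+1\le\alpha\kappa$, which gives
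$$\alpha\ge\frac{e(\Lambda-\ln3-\delta)}{\theta^2}.$$
Since $e\ln3<3$, the right side exceeds $e\Lambda-3$ when $\theta$ is close to 1. ∎
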